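# Pricing Advance Notice: A Square-Root Law for the Toll of Unpredictable Income

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worker with variable hours is hurt in two ways: her income fluctuates, and she learns of the fluctuations late. Advance-notice rules address only the second. We determine what such notice is worth in the discounted consumption–savings model with independent incomes, zero interest and no borrowing, as the discount factor tends to one.

Below an explicit horizon $k^*$, a lookahead of $k$ periods is asymptotically worth a lump sum of $\kappa\sigma\sqrt k$, where $\sigma$ is the standard deviation of income. The constant $\kappa\in[1,\sqrt{2\pi}]$ does not depend on the utility function or the income distribution. Over the whole range of lookaheads, the welfare loss follows one universal curve. Its endpoints are given by the first zero of the Airy function and by the expected maximum of Brownian motion minus a parabola. It follows that perfect foresight removes 46.3% of the loss from volatile income, and that no amount of notice removes the rest.

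## 1 Introduction

Scheduling laws offer workers two kinds of protection. They can require that hours be announced early, or that workers be paid when hours change. Choosing between the two requires an exchange rate between time and money.

Nokhiz, Ruwanpathirana, Bhaskara and Venkatasubramanian [1] studied this choice through a worker who cannot borrow and sees her next $k$ incomes. Without discounting, they constructed an instance in which lookahead gains $\Omega(k)$ utility. In that instance a single random draw fixes $k/2$ consecutive incomes. They examined the discounted model with recurring shocks only by simulation, and found that the gain flattens as $k$ grows. Two questions remain. How much money is a given notice period worth? And how much of the harm from volatile income is due to not knowing it in advance?

The obstacle is that the worker's state contains the whole window of announced incomes, so the dimension of her dynamic program grows with $k$. We show that the window matters only near the borrowing constraint, and that its effect there is to move the constraint by a universal amount.

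**Contributions.**

- **A square-root law.** For $1\ll k\ll k^*$, a lookahead of $k$ is worth $(\kappa+o(1))\sigma\sqrt k$ in cash (Theorem 1). Risk aversion and patience affect the range of this law but not the price.
- **The full toll curve.** We find the leading term of the welfare loss uniformly over $0\le k\le\infty$, and evaluate it exactly at both ends (Theorem 2).
- **Notice against compensation.** Mean-preserving compensation beats every notice period once it cuts the standard deviation of income by more than 37.3% (Corollary 1).

Earlier work is discussed in §2 and the models are defined in §3. The theorems are proved in §4 and applied to interventions in §5. Limitations are in §6.

## 2 Related Work

**Consumption Models.** Our model is the income fluctuation problem [2, 3] with lookahead added. Patient consumers are known to insure themselves almost perfectly [4, 5]. We study the loss that remains. Advance information about income has been examined numerically in calibrated models [6, 7]. We know of no earlier asymptotic formula for its value as a function of the notice period.

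**Control with Lookahead.** The closest work besides [1] is on energy harvesting. Zibaeenejad, Yang and Chen [8] give a Bellman equation for a finite window and solve it when each arrival fills the battery. Lookahead has also been analyzed in queues [9, 10], in reinforcement learning [11], and in an investment problem without a state constraint [12].

**Least-Energy Paths.** Lifshits and Nikitin [13] find the logarithmic growth rate of the energy needed to stay above a Brownian path, both with full foresight and for a class of adapted strategies. Our safe rule is a discrete version of their drift $1/x$. The constant $\kappa$ is a constant-order term in a delayed version of their problem. The scale $k^*$ is the one suggested by the power–delay tradeoff of Berry and Gallager [14]. The numerical value of our full-foresight constant is taken from [15].

**Techniques.** Folding announced shocks into the state is standard in inventory theory [16]. Our postponement of withdrawals adapts the $k$-delay algorithm of [1]. The passage to a differential equation follows Barles and Souganidis [17]. The idea of a shifted boundary recalls corrected diffusion approximations [18].

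## 3 Determining Consumption and Savings: Lookahead as an Overdraft

### 3.1 Our Models

**The lookahead model.** Incomes $y_0,y_1,\dots$ are i.i.d. in $[y_-,y_+]$, where $y_->0$, with mean $\mu$ and variance $\sigma^2>0$. The utility $u:(0,\infty)\to\mathbb R$ is concave and nondecreasing, with $u(0)=u(0+)$. It is $C^2$ near $\mu$, and $u''(\mu)<0$. This includes all strictly concave isoelastic utilities. Savings obey
$$s_t=s_{t-1}+y_t-c_t\ge0,\qquad c_t\ge 0,\qquad s_{-1}=w .$$
With lookahead $k$, consumption $c_t$ may depend on $y_0,\dots,y_{t+k}$. Let $V_k(w)$ be the supremum of $\mathbb E\sum_{t\ge0}\beta^tu(c_t)$. Define
$$\mathrm{Val}_k=\inf\{w\ge0:V_0(w)\ge V_k(0)\},\qquad \mathrm{Toll}_k=\frac{u(\mu)/(1-\beta)-V_k(0)}{u'(\mu)} .$$
The first is the lump sum that compensates a worker for having no notice. The second is her loss relative to a steady income, in money units. The relevant horizon is
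$$k^*=\left(\frac{\sigma\,|u''(\mu)|}{(1-\beta)\,u'(\mu)}\right)^{2/3}.$$
Throughout, $u$ and the income law are fixed and $\beta\to1$. Constants $C$ may depend on $u$ and the income law, but not on $\beta$ or $k$.

**The cost form.** Choose units of money and utility so that $\sigma=1$ and $u''(\mu)=-1$. Put
$$\delta=1-\beta,\quad m=u'(\mu),\quad \eta=m\delta,\quad L=\eta^{-1/3}=\sqrt{k^*}.$$
Write $\xi_t=y_t-\mu$ for the shock and $v_t=\mu-c_t$ for the control. Let $\ell(v)=u(\mu)-mv-u(\mu-v)$, with $\ell(v)=\infty$ for $v>\mu$. Summation by parts gives
$$V_k(w)=\frac{u(\mu)}\delta+mw-J_k(w),\qquad J_k(w)=\inf\mathbb E\sum_t\beta^t[\ell(v_t)+\eta s_t].\tag{1}$$
We write $J_k=J_k(0)=m\,\mathrm{Toll}_k$ and call $\eta s_t$ the holding cost.

The function $\ell$ is convex, and $\ell(v)\sim v^2/2$ as $v\to0$. It satisfies $\ell(v)\le Cv^2$ for $v\le\mu-y_-/4$, and $\ell(v)\ge c_0\min(v^2,|v|)$ for some $c_0>0$. Hence
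$$\rho|v|\le\ell(v)+\rho^2/c_0\quad\text{for }0<\rho\le c_0,\tag{2}$$
$$\ell(v)\le\ell(v')+\ell(v'')\quad\text{for }v\text{ between }v'\text{ and }v''.\tag{3}$$
Let $S_j=\xi_1+\dots+\xi_j$, and let $B^n$ linearly interpolate $S_j/\sqrt n$ at the times $j/n$. Standard Brownian motion is denoted by $B$.

**The overdraft model.** An auxiliary worker has no lookahead. She starts at $X_0=x$ and chooses deposits $p_t\in[0,\mu]$ and withdrawals $q_t\ge0$. Her balance is $b_t=X_t+p_t-q_t$, and $X_{t+1}=b_t+\xi_{t+1}$. A negative balance must be covered by her next $k$ deposits:
$$b_t+p_{t+1}+\dots+p_{t+k}\ge0\quad\text{for every date }t.\tag{4}$$
Let $g_k(x)$ be the infimum of $\mathbb E\sum_t\beta^t[\ell(p_t)+\ell(-q_t)+\eta b_t]$.

The function $g_k$ is convex, and (3) gives $J_0(w)=\mathbb E g_0(w+\xi_0)$. Dropping the constraint of date $0$ can only lower the cost, and that constraint holds automatically if $b_0\ge0$. So
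$$\inf_{v\in\mathbb R}\Gamma(x,v)\le g_k(x)\le\inf_{v\ge-x}\Gamma(x,v),\qquad \Gamma(x,v)=\ell(v)+\eta(x+v)+\beta\,\mathbb Eg_k(x+v+\xi).\tag{5}$$

### 3.2 An Online Consumption Algorithm

Given a window of known shocks, its *window path* $s^\circ$ is their partial-sum sequence minus its greatest convex minorant. This is a nonnegative savings path from zero to zero. The following algorithm turns an overdraft policy into a lookahead policy.

> **Algorithm 1.**
>
> 1. Observe $\xi_0,\dots,\xi_k$. Let $\Sigma$ be their sum and $s^\circ$ their window path.
> 2. If $\Sigma\notin[\sqrt k,2\sqrt k]$, follow $s^\circ$ for $k+1$ periods, reset the clock, and return to step 1.
> 3. Otherwise, simulate an overdraft policy from $X_0=\Sigma$ whose cost is within $1$ of optimal. Feed it the shocks $\xi_{k+1},\xi_{k+2},\dots$ as they are announced.
> 4. Let $s_t$ be the savings path of the control $v_t=p_t-q_{t-k}$, where $q_j=0$ for $j<0$. Save $\max(s_t,s_t^\circ)$ for $t\le k$, and $s_t$ afterwards.

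## 4 Theoretical Analysis

Our first result prices notice below the horizon $k^*$.

**Theorem 1.** *There is an absolute constant $\kappa\in[1,\sqrt{2\pi}]$ with the following property. For every utility and income law as in §3.1, if $k\to\infty$ and $k/k^*\to0$, then*
$$\mathrm{Val}_k\sim\mathrm{Toll}_0-\mathrm{Toll}_k\sim\kappa\,\sigma\sqrt k .$$
*Algorithm 1 attains this gain.*

The constant is defined by (10) below. We will show that, on the scale $\sqrt k$, the function $g_0$ looks like $-\log x$ and $g_k$ looks like $-\log(x+\kappa)$. A maximum principle then converts this local shift into the difference in total cost.

### 4.1 Preliminary Bounds

**Lemma 1.**

*(a) The window path of $N$ shocks has controls at most $\mu-y_-$, and $\mathbb E\sum(v_t^2+\eta s_t^\circ)\le C\log(2N)+C\eta N^{3/2}$.*

*(b) Let $n\to\infty$ and $N=\lfloor Tn\rfloor$, and suppose $\mathbb E\sum_{t<N}\ell(v_t)$ is bounded. Let $U^n$ interpolate $n^{-1/2}\sum_{t<j}v_t$ at the times $j/n$. Then $U^n$ is tight in $C[0,T]$ and has bounded expected variation. Along a convergent subsequence, the limit $U$ is absolutely continuous and $\mathbb E\int_0^T\frac12U'^2\le\liminf\mathbb E\sum_{t<N}\ell(v_t)$.*

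*Proof.* (a) The control at step $j$ is $-d_j$, where $d_j$ is the slope of the minorant. This slope is an average of shocks, which gives the first claim. By convexity, $d_j\ge S_i/i$ at the first contact point $i\ge j$. Doob's inequality for the reverse martingale $S_i/i$ gives $\mathbb E(d_j^-)^2\le4/j$. Symmetrically, $\mathbb E(d_j^+)^2\le4/(N-j+1)$. Finally, $s^\circ\le2\max_j|S_j|$.

(b) Fix $K$ and apply (2) with $\rho=K/\sqrt n$. The variation of $U^n$ on an interval $I$ is at most $K^{-1}\sum\ell(v_t)+CK(|I|+2/n)$. This gives tightness and the variation bound. For the last claim, apply Jensen's inequality on each interval of a fixed partition, use $\ell(v)\sim v^2/2$ and Fatou's lemma, and refine the partition. ∎

**The safe rule.** Fix a large constant $z_0$, and put $A=z_0(\mu-y_-/2)$ and $z_1=z_0+\mu-y_-$. For $0\le d\le y_-/2$ and $Z_0\ge z_0$, let
$$v_t=A/Z_t-d,\qquad Z_{t+1}=Z_t+v_t+\xi_{t+1}.$$
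Since $z+A/z$ increases on $[z_0,\infty)$, we always have $Z_t+v_t\ge z_1$, $Z_t\ge z_0$ and $v_t\le\mu-y_-/2$. For large $z_0$, the inequality $\log(1+a)\ge a-a^2$ on $|a|\le\frac12$ and a direct expansion give
$$\mathbb E_t\log\frac{Z_{t+1}}{Z_t}\ge\frac1{Z_t^2}-d^2,\qquad 1-2dZ_t\le\mathbb E_t[Z_{t+1}^2-Z_t^2]\le C-2dZ_t.\tag{6}$$
With $X=Z-z_1$, this rule keeps the balance nonnegative from any start $x\ge y_--\mu$.

For a large scale $n$ with $k\le n\le L^2$, put
$$F_n(x)=g_k(x\sqrt n)-g_k(\sqrt n).$$

**Lemma 2.**

*(a) Every overdraft policy costs at least $\frac12\mathbb E\sum\beta^t[\ell(p_t)+\ell(-q_t)]-CL$. Also, $g_k(x)\le C(L+x^2/L^2)$ for $x\ge y_--\mu$.*

*(b) We have $F_n(x)\ge-C|x-1|$ for all $x$, and $F_n(x)\le Cx^2$ for $x\ge1$. For $(y_--\mu)/\sqrt n\le x\le1$ we have $F_n(x)\le C+C\log\min(1/x^+,n)$.*

*Proof.* (a) By (4),
$$\eta\sum\beta^tb_t\ge-\eta k\beta^{-k}\sum\beta^tp_t\ge-\frac2L\sum\beta^tp_t.$$
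Apply (2) with $\rho=4/L$, and note that $1/(\delta L^2)=mL$.

For the upper bound, use the safe rule with $d=1/L$. By (6), the nonnegative process $(Z_t/L)^2-\log(Z_t/L)$ has drift at most $-Z_t^{-2}-2\eta Z_t+C/L^2$. The cost per period is at most $C(Z_t^{-2}+\eta Z_t+L^{-2})$. Sum with the weights $\beta^t$.

(b) We steer from $x\sqrt n$ into $[\sqrt n,2\sqrt n]$ with nonnegative balances, and then continue near-optimally. Let $\tau$ be the arrival time. By (a), ignoring the discount on the continuation causes an error of at most $CL\delta\,\mathbb E\tau\le C\,\mathbb E\tau/n$.

For $x\ge2$, use $v=-1/\sqrt n$. Then $\mathbb E\tau\le Cxn$. Before $\tau$ the drift of $X_t^2$ is at most $-X_t/\sqrt n$, so $\mathbb E\sum_{t<\tau}X_t\le x^2n^{3/2}$. Hence $F_n(x)\le Cx^2+F_n(2)^+$. Convexity gives $2F_n(2)\le F_n(3)$, so $F_n(2)\le C$. This proves the bound for $x\ge1$.

For $x\le1$, use the safe rule with $d=0$. By (6), $\mathbb E\tau\le Cn$ and $\mathbb E\sum_{t<\tau}Z_t^{-2}\le\log(C\sqrt n/Z_0)$. This proves the last bound. The lower bound follows from convexity, since $F_n(1)=0$ and $F_n(\frac12),F_n(2)\le C$. ∎

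Lemma 2 and (1) imply that, for fixed $K$ and uniformly in $0\le w\le K\sqrt n$,
$$J_0(w)=g_0(\sqrt n)+O(\log n),\qquad V_0(w)-V_0(0)=mw+O(\log n).\tag{7}$$

**Lemma 3.** *Let $n\to\infty$, with either $n=o(L^2)$ (put $\theta=0$) or $n=L^2$ (put $\theta=1$). Every sequence has a subsequence along which $F_n\to F$ locally uniformly on $(0,\infty)$ and $\delta n\,g_k(\sqrt n)\to\lambda$. The function $H=e^{-F}$ solves*
$$H''=2(\theta x-\lambda)H.$$
*If $\theta=0$, then $\lambda=0$.*

*Proof.* By Lemma 2, the convex functions $F_n$ are locally uniformly Lipschitz, and $|\delta n\,g_k(\sqrt n)|\le Cn/L^2$. This gives the subsequence and the last claim.

Let $x$ range over a compact subset of $(0,\infty)$. Then $\Gamma(x\sqrt n,v)-\ell(v)$ is $C/\sqrt n$-Lipschitz on $|v|\le1$. So the convex function $\Gamma(x\sqrt n,\cdot)$ has a global minimizer of size $O(1/\sqrt n)$, and both bounds in (5) agree. Writing $v=a/\sqrt n$, for every sufficiently large fixed $K$ we get
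$$\lambda+o(1)=\theta x+\min_{|a|\le K}\Big\{\frac{a^2}2+\beta n\,\mathbb E\Big[F_n\Big(x+\frac an+\frac\xi{\sqrt n}\Big)-F_n(x)\Big]\Big\}.$$

Suppose $\varphi$ is smooth and $F-\varphi$ has a strict local maximum at $x$. Evaluate this identity at nearby maximizers of $F_n-\varphi$, and expand $\varphi$ to second order. The result is $\lambda\le\theta x-\frac12\varphi'^2+\frac12\varphi''$. At a strict local minimum the inequality is reversed.

Thus $H$ solves the stated equation in the viscosity sense. After subtracting a second antiderivative of the continuous right side, $H$ is both convex and concave. So the equation holds classically. ∎

### 4.2 The Effect of Lookahead Near the Constraint

Let $\mathcal A(x,h,T)$ consist of the square-integrable processes $p\ge0$, progressive for some filtration in which $B$ is a Brownian motion, such that $P_t=\int_0^tp$ satisfies
$$x+B_{t-h}+P_t\ge0\qquad(h\le t\le T).$$
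Put $X_T=x+B_T+P_T$. Let $\psi(z)=-\log z$ for $z\ge1$ and $\psi(z)=1-z$ for $z\le1$. Define
$$\mathcal E(x,h,T)=\inf_{p\in\mathcal A(x,h,T)}\mathbb E\Big[\frac12\int_0^Tp^2+\psi(X_T)\Big].$$

For every admissible $p$ we have $X_T\ge B_T-\min_{t\le T-h}B_t$. This lower bound tends to infinity in probability and is at least $B_T-B_{T-h}$. Therefore, if $|e(z)|\le C(1+z^-)$ and $e(z)\to0$ as $z\to\infty$, then
$$\sup_{p\in\mathcal A(x,h,T)}\mathbb E|e(X_T)|\to0\qquad(T\to\infty).\tag{8}$$
Brownian scaling and (8) give, for fixed $a>0$,
$$\mathcal E(ax,a^2h,a^2T)=\mathcal E(x,h,T)-\log a+o(1)\qquad(T\to\infty).\tag{9}$$

**Lemma 4.** *There is a constant $\kappa\in[1,\sqrt{2\pi}]$ such that*
$$\lim_{T\to\infty}\mathcal E(x,h,T)=-\log(x+\kappa\sqrt h)\qquad(x,h>0).\tag{10}$$
*Let $n\to\infty$ through integers with $n=o(L^2)$. Then, locally uniformly on $(0,\infty)$,*
$$F_n(x)\to-\log x\ \text{ if }k=0,\qquad F_n(x)\to-\log\frac{x+\kappa}{1+\kappa}\ \text{ if }k=n.$$

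*Proof.* Take a subsequential limit $F$. By Lemma 3, $e^{-F}$ is affine and positive on $(0,\infty)$. So either $F=0$, or
$$F(x)=-\log\frac{x+\alpha}{1+\alpha}\quad\text{for some }\alpha\ge0.$$
We must identify $\alpha$. Put $N=\lfloor Tn\rfloor$. Discounting over $O(n)$ periods changes $g_k(\sqrt n)$ by $O(\delta nL)=o(1)$, and $\eta n^{3/2}\to0$.

**Step 1: from discrete policies to Brownian ones.** Let $k=hn$ with $h\in\{0,1\}$. We claim that
$$F(x)\ge\inf_{p\in\mathcal A(x,h,T)}\mathbb E\Big[\frac12\int_0^Tp^2+F(X_T\vee1)\Big].\tag{11}$$
Take a policy within $1/n$ of optimal from $x\sqrt n$. Its continuation at time $N$ is admissible from $X_N$, so
$$F_n(x)+o(1)\ge\mathbb E\Big[\sum_{t<N}\beta^t\big(\ell(p_t)+\ell(-q_t)+\eta b_t\big)+\beta^NF_n(X_N/\sqrt n)\Big].$$
Use $F_n(z)\ge-C|z-1|$, and (2) with $\rho=K/\sqrt n$ for a large $K$. This shows that $\mathbb E\sum_{t<N}[\ell(p_t)+\ell(-q_t)]$ is bounded. So Lemma 1(b) applies to $p$ and to $-q$, and the holding term is $o(1)$.

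The functions $F_n$ are convex, $F$ is nonincreasing, and $F'(\infty)=0$. Taking supporting lines at $1$ and at a large point therefore gives
$$F_n(z)\ge F(z\vee1)-o(1)(1+|z|)\quad\text{uniformly on }\mathbb R.$$
Omitting the withdrawals from $X_N$ can only lower $F(X_N/\sqrt n\vee1)$.

Now pass to a joint limit $(B,P)$ of $B^n$ and the scaled cumulative deposits. The increments of $B$ after time $t$ are independent of $(B,P)$ on $[0,t]$. Constraint (4) gives $x+B_{t-h}+P_t\ge0$. The terminal terms are uniformly integrable, because $F(z\vee1)$ is sublinear and its argument is bounded in $L^1$. This proves (11).

For $T=2$, every admissible $p$ has $P_2\ge(-B_1-x)^+$. So (11) excludes $F=0$.

If $h=0$, take $T=1$. We have $F(X_1\vee1)\ge-x-|B_1|-1-\frac14\int_0^1p^2$. Hardy's inequality gives
$$\int_0^1p^2\ge\frac14\int_0^1\frac{P_t^2}{t^2}\,dt\ge\frac14\int_0^1\frac{((-B_t-x)^+)^2}{t^2}\,dt.$$
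The expectation of the last term diverges as $x\downarrow0$. Hence $\alpha=0$, which settles the case $k=0$.

From now on $k=n$. By (8) and (11),
$$\limsup_{T\to\infty}\mathcal E(x,1,T)\le-\log(x+\alpha).\tag{12}$$

**Step 2: from Brownian policies to discrete ones.** Fix $h\in(0,1)$ and $\varepsilon>0$. We claim that
$$-\log(x+\varepsilon+\alpha)\le\liminf_{T\to\infty}\mathcal E(x,h,T).\tag{13}$$
Let $p\in\mathcal A(x,h,T)$. Conditioning on $B$ preserves admissibility and, by Jensen's inequality, does not raise the cost. So we may assume that $p$ is adapted to $B$. Approximate it in $L^2$ by a process $\tilde p\ge0$ that is constant on the intervals of a fixed grid. Each value is chosen to be a bounded continuous function of the path up to the start of its interval.

Start the overdraft worker at $X_0=(x+\varepsilon)\sqrt n$, with $q_j=0$ and $p_j=\tilde p_{j/n}(B^n)/\sqrt n$. Call date $i$ *covered at time $j$* if
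$$X_0+S_i+p_0+\dots+p_{j-1}\ge0.$$
Constraint (4) says that date $i$ is covered by time $i+n+1$.

Let $\zeta$ be the first $j<N$ at which $|S_j|>n^{3/4}$ or some date $i\le j-hn$ is uncovered. Put $\zeta=N$ if there is no such $j$. At time $\zeta$ no deadline has been missed, and every uncovered date has more than $(1-h)n$ periods left. Let $\Delta\sqrt n\ge0$ be the largest shortfall among the dates $i\le\zeta$. Then $\Delta\le n^{1/4}+1$.

Let $\Omega$ be one plus the oscillation of $S_i/\sqrt n$ over $N-n\le i\le N$. Suppose $\zeta=N$ and $X_N>\Omega\sqrt n$. Then every date is covered and $X_N\ge\sqrt n$, and the worker continues near-optimally from $X_N$.

Otherwise she first *repairs*. For $N'=\lfloor(1-h)n\rfloor$ periods she deposits
$$A/Z_t+(\Delta+2)\sqrt n/N',$$
where $Z$ follows the safe rule with $d=0$ from $\sqrt n$. For large $n$ these deposits are at most $\mu-y_-/4$. They cover the old dates in time. For each date $i$ from $\zeta$ to $\zeta+N'$, the covering sum at time $\zeta+N'$ is at least
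$$X_\zeta+(Z_i-\sqrt n)+(\Delta+2)\sqrt n\ge\sqrt n.$$
So every date is covered, $X_{\zeta+N'}\ge\sqrt n$, and she continues near-optimally. By (6) and Lemma 2(b), the conditional expectation of the repair cost plus the final value of $F_n$ is at most
$$C_h(1+\Delta^2+X_\zeta^2/n).$$

A repair can occur in two ways.

- *Case $\zeta<N$.* Put $Y=1+x+\varepsilon+\max|B|+\tilde P_T$. By Donsker's theorem and uniform integrability, the contribution has limit superior at most $C_h\mathbb E[Y^2;\ \max|\tilde P-P|\ge\varepsilon]$. This tends to zero as $\tilde p\to p$.
- *Case $\zeta=N$ and $X_N\le\Omega\sqrt n$.* All dates up to $N-n$ are covered. Hence $\Delta\le\Omega$, $|X_N|\le\Omega\sqrt n$, and $S_N-\min_{i\le N-n}S_i\le\Omega\sqrt n$. The contribution has limit superior at most
$$\epsilon_T=C_h\,\mathbb E\big[\Omega_T^2;\ B_T-\min_{t\le T-1}B_t\le\Omega_T\big],$$
where $\Omega_T$ is one plus the oscillation of $B$ on $[T-1,T]$. This does not depend on $p$ and tends to zero as $T\to\infty$.

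When there is no repair, Lemma 2(b) makes $F_n(X_N/\sqrt n)$ uniformly integrable. On the repair events, the bound $|F(z\vee1)|\le|z|$ lets us insert the terminal term of the unstopped policy, at a cost within the two bounds above. Letting $n\to\infty$ and then $\tilde p\to p$, we obtain
$$F(x+\varepsilon)\le\mathbb E\Big[\frac12\int_0^Tp^2+F((X_T+\varepsilon)\vee1)\Big]+C\epsilon_T .$$
Together with (8), this proves (13).

**Step 3: universality.** By (9) and (13),
$$\liminf_{T\to\infty}\mathcal E(x,1,T)\ge-\log(x\sqrt h+\varepsilon+\alpha)+\tfrac12\log h.$$
Let $h\uparrow1$ and $\varepsilon\downarrow0$, and compare with (12). We get $\mathcal E(x,1,T)\to-\log(x+\alpha)$. The left side does not involve $u$, the income law or the subsequence. So $\alpha$ is an absolute constant $\kappa$, and (9) gives (10).

**Step 4: bounds on $\kappa$.** Let $p\in\mathcal A(x+r,1,T)$. Deposit at rate $r/d$ until time $d$, and then follow $p$ with delay $d$. This policy lies in $\mathcal A(x,1+d,T+d)$. Apply (8) to $e(z)=\mathbb E\psi(z+B_d)-\psi(z)$ to get
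$$-\log(x+\kappa\sqrt{1+d})\le\frac{r^2}{2d}-\log(x+r+\kappa).$$
Take $r=d/(x+\kappa)$ and let $d\downarrow0$. This gives $\kappa(x+\kappa)\ge1$, and $x\downarrow0$ gives $\kappa\ge1$.

Next let $p\in\mathcal A(x,1,T)$, and replace it on $[0,2]$ by $(p-\varepsilon/2)^+$. The new policy lies in $\mathcal A(x+\varepsilon,1,T)$, and its terminal position is no smaller. The term $\frac12\int p^2$ falls by at least $\varepsilon P_2/2-\varepsilon^2/4$. Also,
$$\mathbb EP_2\ge\mathbb E\max_{t\le1}(-B_t)-x=\sqrt{2/\pi}-x.$$
Using (10) and letting $\varepsilon\downarrow0$ gives $1/(x+\kappa)\ge\frac12(\sqrt{2/\pi}-x)$. Hence $\kappa\le\sqrt{2\pi}$. ∎

### 4.3 Proof of Theorem 1

Take $n=k$.

**Comparing $g_k$ with $g_0$.** Fix $\alpha>0$ with $\alpha\ne\kappa$, and put
$$f(x)=g_0(x+\alpha\sqrt k)-m\alpha\sqrt k.$$
Since $\eta=m\delta$, the inequalities (5) also hold with $f$ in place of $g_k$.

Let $g$ be either $g_k$ or $f$. By Lemma 4 and $\eta\sqrt k\to0$, the convex function $b\mapsto\eta b+\beta\mathbb Eg(b+\xi)$ has negative slope at $\sqrt k$. It is therefore nonincreasing to the left of that point. Also, $\ell$ is nonincreasing on $(-\infty,0]$. So both functions solve the same equation:
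$$g(x)=\inf_{\sqrt k\le b\le x+\mu}\{\ell(b-x)+\eta b+\beta\,\mathbb Eg(b+\xi)\}\qquad(x\ge\sqrt k).$$

Let $D=g_k-f$, and let $M(x)$ be the supremum of $D^+$ on $[\sqrt k-y_+,x]$. The equation gives
$$M(x)\le\max\{M(\sqrt k),\ \beta M(x+y_+)\}.$$
By Lemma 2(a), $M$ grows at most quadratically. Iterating therefore gives $M(x)\le M(\sqrt k)$. In particular,
$$D(2\sqrt k)\le\max\Big\{0,\ \sup_{[\sqrt k-y_+,\,\sqrt k]}D\Big\}.\tag{14}$$
The same inequality holds for $-D$.

By Lemma 4, locally uniformly in $z>0$,
$$D(z\sqrt k)-D(\sqrt k)\to\log\frac{z+\alpha}{z+\kappa}-\log\frac{1+\alpha}{1+\kappa}.$$
If $\alpha<\kappa$, this limit is strictly increasing. Then $D(2\sqrt k)$ eventually exceeds the supremum in (14), which forces $D(2\sqrt k)\le0$. If $\alpha>\kappa$, the same argument for $-D$ gives $D(2\sqrt k)\ge0$. On the other hand, Lemma 2(b) gives
$$D(2\sqrt k)=g_k(\sqrt k)-g_0(\sqrt k)+m\alpha\sqrt k+O(1).$$
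Letting $\alpha$ approach $\kappa$ from both sides, we conclude that
$$g_0(\sqrt k)-g_k(\sqrt k)=(\kappa+o(1))\,m\sqrt k.\tag{15}$$

**A lower bound on $J_k$.** Given a lookahead policy, set $X_0=\Sigma=\xi_0+\dots+\xi_k$, $p_t=v_t^+$ and $q_t=v_t^-$. Drive the overdraft model with $\xi_{k+1},\xi_{k+2},\dots$. Then $b_t=s_t+\xi_{t+1}+\dots+\xi_{t+k}$, so $\mathbb Eb_t=\mathbb Es_t$. The left side of (4) is at least $s_{t+k}\ge0$. Hence, by Lemma 2(b),
$$J_k\ge\mathbb Eg_k(\Sigma)\ge g_k(\sqrt k)-C.$$

**An upper bound on $J_k$.** Run Algorithm 1. Each round reaches step 3 with probability bounded away from zero, independently of earlier rounds. By Lemma 1(a), the failed rounds cost $O(\log k)$ in expectation.

From the start of the successful round,
$$s_{t+k}=b_t+\sum_{j=t+1}^{t+k}p_j\ge0,\qquad s_t=b_t-\sum_{j=t+1}^{t+k}\xi_j+\sum_{j=t-k+1}^tq_j .$$
The first identity shows that the algorithm never borrows. We bound its cost in excess of the overdraft policy as follows.

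- By (3), $\ell(v_t)\le\ell(p_t)+\ell(-q_{t-k})$, so the delay does not raise the control cost.
- An increment of $\max(s,s^\circ)$ lies between the increments of the two paths. Also $s_t\ge\xi_0+\dots+\xi_t$ for $t<k$. By (3) and Lemma 1(a), taking the maximum adds $O(\log k)$.
- The shock sum in the second identity has conditional mean zero for $t\ge k$. Its total contribution is $O(\eta k^{3/2})=o(1)$.
- The delayed withdrawals add at most $\eta k\,\mathbb E\sum\beta^tq_t$. Lemma 2(a) gives $\mathbb E\sum\beta^t\ell(-q_t)\le CL$. Then (2) with $\rho=1/L$ gives $\mathbb E\sum\beta^tq_t\le CL^2$. So they add $O(k/L)$.

Since $g_k\le g_k(\sqrt k)+C$ on $[\sqrt k,2\sqrt k]$, the algorithm costs at most
$$g_k(\sqrt k)+O(\log k+k/L)=g_k(\sqrt k)+o(\sqrt k).$$

Combining both bounds with (7) and (15) gives $J_0-J_k\sim m\kappa\sqrt k$. The second part of (7) converts this into $\mathrm{Val}_k\sim\kappa\sqrt k$. Restoring units completes the proof. ∎

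### 4.4 The Toll at Every Lookahead

Our second result shows where the square-root growth stops.

**Theorem 2.** *There is a continuous nonincreasing function $\Lambda$ on $[0,\infty]$, the same for all utilities and income laws as in §3.1, such that*
$$\sup_{0\le k\le\infty}\left|\frac{\mathrm{Toll}_k}{\sigma\sqrt{k^*}}-\Lambda\Big(\frac k{k^*}\Big)\right|\to0\qquad(\beta\to1).$$
*Let $a_1$ be the largest zero of the Airy function $\mathrm{Ai}$, and let $B$ be a two-sided Brownian motion. Then*
$$\Lambda(0)=2^{-1/3}|a_1|=1.8557\ldots,\qquad\Lambda(\infty)=\mathbb E\max_{t\in\mathbb R}\big(B_t-\tfrac12t^2\big)=0.9961\ldots$$
*Moreover, $\Lambda(0)-\Lambda(h)\sim\kappa\sqrt h$ as $h\downarrow0$, and $\mathrm{Val}_k=\mathrm{Toll}_0-\mathrm{Toll}_k+O(\log k^*)$ uniformly in $k$.*

*Proof.* We first show that $J_k/(mL)$ converges whenever $k/L^2\to h\in[0,\infty]$.

**Step 1: $h=0$.** Apply Lemma 3 with $k=0$ and $n=L^2$. The function $H$ is a linear combination of $\mathrm{Ai}$ and $\mathrm{Bi}$, evaluated at $2^{1/3}(x-\lambda)$. It is positive and log-concave, so it grows at most exponentially. Hence the coefficient of $\mathrm{Bi}$ is zero.

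Next, $H(0+)=0$. Otherwise $F(\varepsilon)-F(2\varepsilon)\to0$ as $\varepsilon\downarrow0$. A diagonal choice would then give integers $n'\to\infty$ with $n'=o(L^2)$ and $g_0(\sqrt{n'})-g_0(2\sqrt{n'})\to0$. By Lemma 4, this difference tends to $\log2$.

Since $H>0$ on $(0,\infty)$, we must have $-2^{1/3}\lambda=a_1$. Now $\delta L^2=1/(mL)$, so (7) gives $J_0/(mL)\to2^{-1/3}|a_1|$. Theorem 1 and monotonicity in $k$ extend this limit to every $k=o(L^2)$.

**Step 2: the lower bound for $h>0$.** Define
$$\Phi(T,h)=\inf\mathbb E\int_0^T\big(\tfrac12U_t'^2+B_t+U_t\big)\,dt,\qquad\Lambda(h)=\sup_{T>0}\frac{\Phi(T,h)}T .$$
The infimum is over absolutely continuous $U$ with $B+U\ge0$ and *lookahead $h$*. This means that $U_t$ depends only on $B$ up to time $(t+h)\wedge T$. The initial value $U_0$ is free.

Cut time into blocks of $N=\lfloor TL^2\rfloor$ periods, and put $n=N/T$. The discount weights of the blocks sum to $(1+o(1))mL/T$. So under a near-optimal policy, some block has expected undiscounted cost at most $TJ_k/(mL)+o(1)$. This is bounded, because $J_k\le J_0$.

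Write the scaled savings in that block as $B^n+U^n$. Lemma 1(b) makes $U^n-U^n_0$ tight, and the holding cost then makes $U^n_0$ tight. A limit $(B,U)$ satisfies $B+U\ge0$. By Lemma 1(b) and Fatou's lemma, its cost is at most the lower limit of the block costs.

The increments of $B$ after $t+h$ are independent of the pair consisting of $U$ up to $t$ and $B$ up to $t+h$. So $\mathbb E[U\mid B]$ has lookahead $h$, and by Jensen's inequality it costs no more. Therefore $\liminf J_k/(mL)\ge\Lambda(h)$.

**Step 3: the upper bound for $h>0$.** Let $0<\varepsilon\le1$ and $2\varepsilon\le h'<h-3\varepsilon$, and let $T\ge2$ be a multiple of $\varepsilon$. We claim that
$$\limsup\frac{J_k}{mL}\le\frac{\Phi(T,h')}T+C_\varepsilon T^{-1/4}.\tag{16}$$

For continuous $f$, let $\mathsf Mf$ be the piecewise linear function whose value at $i\varepsilon$ is the maximum of $f$ on $[(i-1)\varepsilon,(i+1)\varepsilon]\cap[0,T]$. Then $\mathsf Mf\ge f$, and $\mathsf M$ uses lookahead $2\varepsilon$. The process $\hat U=\mathsf M(-B)$ is admissible. Both $\hat U'_t$ and $B_t+\hat U_t$ have fourth moments at most $C_\varepsilon$. In particular, $\Phi(T,h')\le C_\varepsilon T$.

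*Controlling the endpoints.* Take $U$ of cost at most $\Phi(T,h')+1$, and replace it by
$$\min\{U_t,\ \hat U_t+t\wedge(T-t)\}.$$
This changes $U$ only where $B_t+U_t>t\wedge(T-t)$. By Markov's inequality, that set has expected length at most $C_\varepsilon\sqrt T$. By Cauchy–Schwarz, the cost rises by at most $C_\varepsilon T^{3/4}$. The savings at times $0$ and $T$ now have second moments at most $C_\varepsilon$.

*Making the policy continuous.* Use the norm $(\mathbb E[U_0^2+\int U'^2])^{1/2}$. Approximate $U$ by a process $\tilde U$ with lookahead $h'$, whose initial value and piecewise constant derivative are bounded continuous functions of the path. Put
$$U^*=\tilde U+\mathsf M\big((B+\tilde U)^-\big).$$
Since $(B+\tilde U)^-\le\max|U-\tilde U|$, we can make $U^*$ as close to $U$ as we wish. It is a continuous function of the path and has lookahead $h'+2\varepsilon$. It satisfies $\omega+U^*(\omega)\ge0$ for *every* continuous path $\omega$. Its value and derivative are bounded by a constant times $1+\max|\omega|$, where the maximum is over the part of $\omega$ they use.

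*Joining the blocks.* In each block after the first, use the savings path $\sqrt n(\omega+U^*(\omega))$, where $\omega$ is the scaled walk of that block. If the part of $\omega$ in use leaves $[-n^{1/4},n^{1/4}]$, replace this path by zero for the rest of the block. By Hoeffding's maximal inequality, that event is exponentially unlikely in $\sqrt n$, and its cost is polynomial in $n$. In the first block, use window paths of length at most $\varepsilon n$.

Add two linear ramps of $\lfloor\varepsilon n\rfloor$ periods to each block. One opens the block and descends to zero from the final value of the previous block's path. The other closes the block and rises from zero to the initial value of the next block's path. The paths now agree at the junctions. They are nonnegative, use lookahead at most $k$, and have controls at most $\mu-y_-+o(1)$.

By Lemma 1(a), the first block costs $O(\log n)$. In later blocks the controls are $O(n^{-1/4})$ outside the rare event, so Donsker's theorem and uniform integrability give the limiting expected cost. By Cauchy–Schwarz, the ramps add at most $C_\varepsilon\sqrt T$ to the cost of $U^*$. Summing over the blocks proves (16).

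If $h=\infty$, take $\varepsilon=1$ and $h'=T$ in (16), and let $T\to\infty$. If $h<\infty$, put $a=h/h'>1$. Brownian scaling gives $\Phi(T,h')\le\Phi(aT,h)\le aT\Lambda(h)$. Let $T\to\infty$ and then $h'\uparrow h$. In both cases, $\limsup J_k/(mL)\le\Lambda(h)$.

**Step 4: perfect foresight.** We evaluate $\Lambda(\infty)$ through a deterministic identity.

**Lemma 5.** *For every continuous $\omega$ on $[0,T]$,*
$$\min_{U\ge-\omega}\int_0^T\big(\tfrac12U'^2+\omega+U\big)=\int_0^T\max_{t\in[0,T]}\big\{\omega(r)-\omega(t)-\tfrac12(t-r)^2\big\}\,dr .$$

*Proof.* Let $G(r)=\max_{t\in[0,T]}\{-\omega(t)-\frac12(t-r)^2\}$, attained at $t(r)$. The function $G(r)+r^2/2$ is convex with subgradient $t(r)$, so $t(r)$ is nondecreasing. Let $r(t)\in[0,T]$ be its generalized inverse. The integral of $(t-r)^2\,d(t-r)$ along the completed graph from $(0,0)$ to $(T,T)$ is zero. Hence
$$\int_0^T(t(r)-r)^2\,dr=\int_0^T(t-r(t))^2\,dt.$$
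For $U\ge-\omega$, this identity and Fubini's theorem give
$$\begin{aligned}\int(G-U)&\le\int\Big[U(t(r))-U(r)-\tfrac12(t(r)-r)^2\Big]dr\\&=\int\Big[U'(t)(t-r(t))-\tfrac12(t-r(t))^2\Big]dt\le\frac12\int U'^2.\end{aligned}$$
Now take the Hopf–Lax transform $U(t)=\min_{r\in[0,T]}\{G(r)+\frac12(t-r)^2\}$. It satisfies $U\ge-\omega$ and $U(t(r))=-\omega(t(r))$. The minimum is attained at $r(t)$, so $U'(t)=t-r(t)$ almost everywhere. Both inequalities are then equalities. Adding $\int\omega$ finishes the proof. ∎

By Lemma 5 and the symmetry of Brownian motion,
$$\frac{\Phi(T,\infty)}T=\int_0^1\mathbb E\max_{-aT\le t\le(1-a)T}\big(B_t-\tfrac12t^2\big)\,da.$$
This increases to $\mathbb E\max_{t\in\mathbb R}(B_t-\frac12t^2)$, which equals $0.99619\ldots$ by [15, (2.5)].

**Step 5: the remaining claims.** We have shown that $J_k/(mL)\to\Lambda(h)$ along every sequence with $k/k^*\to h\in[0,\infty]$. A diagonal argument shows that $\Lambda$ is continuous, and compactness of $[0,\infty]$ makes the convergence uniform. Monotonicity is inherited from $J_k$.

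Given $h_i\downarrow0$, put $k_i=\lfloor h_ik^*\rfloor$. Choose $\beta_i$ so close to $1$ that $k_i\to\infty$ and $(J_0-J_{k_i})/(mL)$ is within $o(\sqrt{h_i})$ of $\Lambda(0)-\Lambda(h_i)$. Theorem 1 then gives $\Lambda(0)-\Lambda(h_i)\sim\kappa\sqrt{h_i}$. The claim about $\mathrm{Val}_k$ follows from (7) with $n=L^2$. ∎

**Remark.** Theorem 1 is finer than the uniform limit in Theorem 2. It allows $k$ to grow arbitrarily slowly, so the gain it identifies can be an arbitrarily small fraction of the toll.

## 5 Interventions

The experiments in [1] compare mandatory notice with compensation. We can now make this comparison for compensation that leaves the mean wage unchanged.

**Corollary 1.** *For every utility and income law as in §3.1, the following hold as $\beta\to1$.*

*(a) $\mathrm{Toll}_\infty/\mathrm{Toll}_0\to\Lambda(\infty)/\Lambda(0)=0.5368\ldots$*

*(b) Suppose a worker without lookahead is paid $\mu+\rho(y_t-\mu)$, for a fixed $\rho\in(0,1]$. Put $\rho^*=(\Lambda(\infty)/\Lambda(0))^{3/4}=0.627\ldots$ If $\rho<\rho^*$, she is eventually better off than an uncompensated worker with any lookahead. If $\rho>\rho^*$, she is eventually worse off than one with perfect foresight.*

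*Proof.* Part (a) is immediate from Theorem 2. For (b), the scale $\sigma\sqrt{k^*}$ is proportional to $\sigma^{4/3}$. So compensation multiplies the leading term of the toll by $\rho^{4/3}$. ∎

**Analysis.**

- In the range of Theorem 1, notice is worth between $1$ and $2.51$ standard deviations of the total income in the notice window. Doubling its value takes four times as much notice.
- As a share of mean income, this value is proportional to $\sigma/\mu$. A uniform notice rule is therefore worth most, relative to pay, to workers whose pay is most volatile.
- Unpredictability accounts for 46.3% of the toll. The other 53.7% remains even when the whole schedule is known on the first day.

## 6 Discussions and Limitations

For independent shocks, the results price advance notice and separate the cost of unpredictable income from the cost of uneven income. Several limitations remain.

**The constants.** We characterize $\kappa$ by (10) and bound it, but we have not found its exact value. The interior values of $\Lambda$ are likewise given by a variational problem.

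**The limit.** The theorems are asymptotic and come without rates. With weekly periods, $1-\beta=0.001$, $u(c)=\sqrt c$ and $\sigma/\mu=0.2$, the horizon $k^*$ is about 22 weeks. We have not shown how accurate the formulas are for a notice period as short as two weeks.

**The model.** Savings earn no interest, as in the theoretical part of [1]. Incomes are independent, bounded, and bounded away from zero. We count only the consumption-smoothing value of notice, and not its value for arranging childcare or a second job.

**Future Directions.** We expect the same $\kappa$ for rapidly mixing incomes, with $\sigma^2$ replaced by the long-run variance, but we have not proved this. Such a result would be a first step toward connecting the square-root law with the linear gain that [1] finds for a persistent shock.
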